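\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[skip=4pt plus 1pt]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\allowdisplaybreaks
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\pbar}{\overline\pi}
\newcommand{\Pbar}{\overline P}
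\newcommand{\Abar}{\overline A}

\title{From metastability to cutoff: group averaging for the Ising star up to the sharp interaction threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P_\beta$ be the lazy Metropolis chain for an Ising star with $d$ spins whose leaves interact through a signed matrix with absolute row sums at most $\kappa$, and let $G$ average over global spin reversal. For $\kappa\le1/2$, Choi showed that $P_\beta$ is exponentially slow, while $GP_\beta G$ and $(P_\beta+G)/2$ mix in $\mathcal O(d^2(1+\beta))$ steps. We sharpen both statements and extend them to all $\kappa<\kappa_*=0.8335\ldots$, where $\kappa_*=\tanh(1/\kappa_*)$. Uniformly over $\beta$ bounded away from zero, we find the spectral gap and mixing time of $P_\beta$ up to a factor $1+o(1)$, and show that the averaged kernels mix in $\Theta(d\log d)$ steps. They have cutoff with window $\mathcal O(d)$ for all interactions if $\kappa\le0.576$, and all the way to $\kappa_*$ if the individual couplings are small. Averaging still gives polynomial mixing at $\kappa_*$, and can leave the chain exponentially slow for every larger $\kappa$.
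\end{abstract}

\section{Introduction and main results}\label{sec:intro}

We determine how much averaging over spin reversal accelerates the Metropolis dynamics of an Ising star with interacting leaves, and for which interaction strengths it works. The original chain relaxes gradually, on an exponentially long time scale that we compute asymptotically. The averaged chains need order $d\log d$ steps, and under the conditions given below they converge abruptly.

The model is due to Choi \cite{Choi}, whose main theorem we improve. Averaged kernels are studied in general in \cite{Niepert,ChoiWang,BCR}. Removing a symmetry bottleneck is known to produce cutoff in the Curie--Weiss model \cite{DLP}. For signed couplings, rapid mixing within a phase or in a sufficiently large field is proved in \cite{WCZY,BER,PaliySohn}. Cutoff on general bounded-degree graphs is known at sufficiently high temperature \cite{LSuniv,PSnew}. Our cutoff result allows unbounded degrees and couplings of both signs, and it extends beyond Dobrushin's condition.

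Let $d\ge3$ and $n=d-1$. A configuration $x\in\{-1,+1\}^d$ has a centre spin $x_0$ and leaf spins $x_1,\ldots,x_n$. Fix $0<\kappa<1$, and let $K$ be a symmetric $n\times n$ matrix with zero diagonal such that
\begin{equation}\label{eq:kappa}
 \max_i\sum_j|K_{ij}|\le\kappa.
\end{equation}
In terms of the relative spins $z_i=x_0x_i$, the target distribution at inverse temperature $\beta\ge0$ is
\[
 \pi_\beta(x)\propto e^{\beta[S(z)+V(z)]},\qquad
 S(z)=\sum_{i=1}^nz_i,\qquad V(z)=\sum_{i<j}K_{ij}z_iz_j.
\]
Write $x^{(i)}$ for the configuration obtained by flipping spin $i$. The kernel $P_\beta$ moves from $x$ to $x^{(i)}$, $0\le i\le n$, with probability $\frac1{2d}\min\{1,\pi_\beta(x^{(i)})/\pi_\beta(x)\}$, and otherwise holds. The kernel $G$ sends $x$ to a uniform element of $\{x,-x\}$. The two averaged kernels are
\[
 M_\beta=GP_\beta G,\qquad A_\beta=\tfrac12(P_\beta+G).
\]
For an ergodic reversible kernel $T$ with stationary law $\mu$, let $\gap(T)$ be one minus its second largest eigenvalue, and put
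\[
 \Delta_T(t)=\max_x\|T^t(x,\cdot)-\mu\|_\tv,\qquad
 \tmix(T,\varepsilon)=\min\{t\ge0:\Delta_T(t)\le\varepsilon\}.
\]
Finally, let $a_*=1.1996\ldots$ be the positive solution of $a\tanh a=1$, and define
\[
 \kappa_*=\frac1{a_*}=0.8335\ldots,\qquad
 \mathcal R_\beta=\frac{\sum_ze^{\beta[V(z)+S(z)]}}{\sum_ze^{\beta[V(z)-|S(z)|]}}.
\]

We fix an arbitrary $\beta_0>0$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$, and also on $\beta_0$ when $\beta\ge\beta_0$ is assumed. Asymptotic notation refers to $d\to\infty$ with $\varepsilon$ fixed, and is uniform over the permitted $\beta$ and $K$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:kappa}, and let $T$ be either $M_\beta$ or $A_\beta$.
\begin{enumerate}
\item If $\kappa<\kappa_*$, $\beta\ge\beta_0$ and $0<\varepsilon<1/2$, then
\begin{equation}\label{eq:slow}
 \gap(P_\beta)=\frac{1+o(1)}{d\,\mathcal R_\beta},\qquad
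 \tmix(P_\beta,\varepsilon)=(1+o(1))\,d\,\mathcal R_\beta\log\frac1{2\varepsilon}.
\end{equation}
\item If $\kappa<\kappa_*$, then for every $\beta\ge0$,
\[
 \gap(T)\ge\frac cd,\qquad \tmix(T,1/4)\le Cd\log d.
\]
For $\beta\ge\beta_0$ we also have $\tmix(T,1/4)\ge cd\log d$.
\item For every $\kappa<\kappa_*$ there is $\xi(\kappa)>0$ with the following property. Suppose that $\beta\ge\beta_0$ and that
\begin{equation}\label{eq:cutoffhyp}
 \kappa<\frac e{e+2}=0.5761\ldots\qquad\text{or}\qquad\max_{i,j}|K_{ij}|\le\xi(\kappa).
\end{equation}
Then there is $t_*=t_*(d,\beta,K)=\Theta(d\log d)$ such that, for every $0<\varepsilon<1$,
\begin{equation}\label{eq:cutoff}
 \tmix(M_\beta,\varepsilon)=t_*+\mathcal O_\varepsilon(d),\qquad
 \tmix(A_\beta,\varepsilon)=2t_*+\mathcal O_\varepsilon(d).
\end{equation}
\item If $\kappa=\kappa_*$, then $\tmix(T,1/4)\le d^C$ for every $\beta\ge0$. If $\kappa_*<\kappa<1$ and $\beta=a_*/(1-\kappa\kappa_*)$, then for all large $d$ there is a matrix $K$ satisfying \eqref{eq:kappa}, with entries $\mathcal O(1/d)$, for which $\tmix(T,1/4)\ge e^{cd}$.
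\end{enumerate}
\end{theorem}

For comparison, \cite[Theorem 1.1]{Choi} assumes $\kappa\le1/2$. It bounds the mixing time of $P_\beta$ from below by order $d\cosh^n(\beta(1-\kappa))$, and those of the averaged kernels from above by $\mathcal O(d^2(1+\beta))$. In that range, parts 1--3 hold with no further assumption on $K$. Part 4 shows that $\kappa_*$ cannot be increased in part 2, even for matrices with small entries, and hence not in part 3. For the matrices used in part 4, the Dobrushin coefficient of the leaves tends to $\beta\kappa\sech^2(\beta(1-\kappa))$. This exceeds one at some temperatures as soon as $\kappa\ge0.7$.

The mechanism is as follows. Given the centre, the leaves form an Ising model in a field that dominates their interactions. The centre then flips so rarely that $P_\beta$ behaves like a two-state chain, and averaging removes exactly this slow mode. Above $\kappa_*$, antiferromagnetic leaves can split into two groups with different magnetisations. This creates a second bottleneck, which spin reversal does not cross.

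Part 3 also compares the costs of the two averages. If each use of $P_\beta$ or $G$ costs one unit, as in \cite{Choi}, then $A_\beta$ needs $(2+o(1))t_*$ units and the direct implementation of $M_\beta$ needs $(3+o(1))t_*$. The identity $M_\beta^t=P_\beta^tG$ lowers the latter figure to $(1+o(1))t_*$.

We do not prove cutoff for all matrices when $e/(e+2)\le\kappa<\kappa_*$. We also give no formula for $t_*$, and we do not determine the optimal exponent at $\kappa_*$.

Section \ref{sec:proofs} treats the original chain, then the leaves with the centre held fixed, and then the averaged kernels. Besides standard facts from \cite{LP}, it uses two computations from \cite{Choi} and an entropy inequality of Guo and Pan \cite{GuoPan}. Other borrowed ideas are credited where they appear.

\section{Proofs of the main result}\label{sec:proofs}

\subsection{Projection and restriction chains; random maps}

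Let $\pbar(z)\propto e^{\beta[S(z)+V(z)]}$ on $\{-1,+1\}^n$, and write
\[
 h_j(z)=1+\sum_kK_{jk}z_k\in[1-\kappa,1+\kappa],\qquad \eta_j=\ind_{\{z_j=-1\}}.
\]
By \cite[Lemma 2.1]{Choi}, the relative spins form a Markov chain under $P_\beta$. This \emph{projection chain} has leaf moves and centre moves,
\[
 \Pbar(z,z^{(j)})=\frac1{2d}\min\{1,e^{-2\beta z_jh_j(z)}\},\qquad
 \Pbar(z,-z)=\frac1{2d}\min\{1,e^{-2\beta S(z)}\}.
\]
The \emph{restriction chain} $Q$ has the same leaf moves and holds in place of a centre move. It describes $P_\beta$ restricted to either half $\{x_0=\pm1\}$. Both chains are lazy and $\pbar$-reversible. With $\mathcal E_T(f)=\langle f,(I-T)f\rangle$,
\begin{equation}\label{eq:form}
 \mathcal E_{\Pbar}(f)\ge\mathcal E_Q(f)=\frac1{2d}\sum_j\pbar\bigl[\eta_j(f(z^{(j)})-f(z))^2\bigr].
\end{equation}
Put $\Abar=(I+\Pbar)/2$. The assertions about $M_\beta$ in the next lemma also appear in \cite[Section 2]{BCR}.

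\begin{lemma}\label{lem:avg}
We have $\gap(M_\beta)=2\gap(A_\beta)=\gap(\Pbar)$. For $t\ge1$,
\[
 \Delta_{M_\beta}(t)=\Delta_{\Pbar}(t),\qquad
 \Delta_{\Abar}(t)\le\Delta_{A_\beta}(t)\le\Delta_{\Abar}(t)+2^{-t}.
\]
\end{lemma}

\begin{proof}
The projection $G$ commutes with $P_\beta$. On even functions, $M_\beta$ and $A_\beta$ act as $\Pbar$ and $\Abar$, whose spectra lie in $[0,1]$ and $[1/2,1]$. On odd functions they act as $0$ and $P_\beta/2$. This gives the gaps. Next,
\[
 M_\beta^t=P_\beta^tG,\qquad A_\beta^t-A_\beta^tG=2^{-t}(P_\beta^t-P_\beta^tG).
\]
Passing to relative spins cannot increase the distance to equilibrium, and it preserves that distance for reversal-invariant laws. The remaining claims follow.
\end{proof}

We realise $Q$ by independent random maps. Set
\[
 \lambda_j=e^{-2\beta(1-\sum_k|K_{jk}|)}\le\lambda:=e^{-2\beta(1-\kappa)},\qquad
 b_{jk}=1-e^{-4\beta|K_{jk}|}\le4\beta|K_{jk}|.
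\]
Each step uses a \emph{proposal} $U$ and an independent fair \emph{coin} $\omega\in\{0,1\}$. The proposal picks $j$ uniformly from $\{0,\ldots,n\}$, and nothing happens if $j=0$. Otherwise the proposal is active with probability $\lambda_j$. An active proposal carries a set $B$ containing each leaf $k$ independently with probability $b_{jk}$. For other proposals $B=\emptyset$.
\begin{itemize}
\item If $\omega=0$, set $z_j=+1$. We call this a \emph{reset}.
\item If $\omega=1$ and the proposal is active, set $z_j=-1$ provided that every $k\in B$ passes the test $K_{jk}z_k<0$. We call this an \emph{attempt}.
\end{itemize}
In all other cases $z$ is unchanged. A proposal at $j$ is active and passes its tests with probability
\begin{equation}\label{eq:pass}
 \lambda_j\prod_{k:K_{jk}z_k>0}(1-b_{jk})=e^{-2\beta h_j(z)},
\end{equation}
so the resulting chain $(Z_t)$ has kernel $Q$. The matrix $(b_{jk})$ is symmetric, and
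\begin{equation}\label{eq:Lambda}
 \max_k\sum_j\lambda b_{jk}\le\Lambda:=4\beta\kappa e^{-2\beta(1-\kappa)}\le\frac{2\kappa}{e(1-\kappa)}.
\end{equation}
Fix $\beta_1=\beta_1(\kappa)\ge1$ such that $\Lambda\le1/2$ for all $\beta\ge\beta_1$.

As in Lubetzky and Sly \cite{LSlattice}, the \emph{update support} of $N$ consecutive steps is the set of coordinates on which the composition of their maps depends. Let $\delta(N)$ be the maximum, over leaves $i$, of the probability that $i$ lies in this set. Appending further steps can only shrink the support.

\begin{lemma}\label{lem:subcritical}
We have $\delta(N)\le(1-\frac{1-\Lambda}{2d})^N$ and $\Delta_Q(N)\le n\delta(N)$. In particular, $\gap(Q)\ge(1-\Lambda)/(2d)$.
\end{lemma}

\begin{proof}
Start with $D=\{i\}$. Remove $j$ at a reset of $j$, and add $j$ at an attempt at $j$ whose set $B$ meets $D$. For every $z$, the trajectories from $z$ and $z^{(i)}$ agree outside $D$. One step multiplies $\E|D|$ by at most $1-(1-\Lambda)/(2d)$, which gives the first bound. When the support is empty, all trajectories have coalesced. This gives the second bound, and the third follows on letting $N\to\infty$.
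\end{proof}

The next lemma shows that centre moves matter only during an initial period of order $d$.

\begin{lemma}\label{lem:centre}
Let $\beta\ge\beta_0$ and $\mathcal A=\{z:S(z)\ge-\sqrt d\}$. Uniformly over starting points in $\mathcal A$, the probability that $\Pbar$ makes a centre move within $d^2$ steps is $o(1)$. Moreover, there is $t_0=\mathcal O(d)$ such that, for $0\le t\le d^2$ and $u\ge0$,
\begin{equation}\label{eq:transfer}
 \Delta_{\Pbar}(t)\ge\Delta_Q(t+t_0)-o(1),\qquad
 \Delta_{\Pbar}(t+u)\le\Delta_Q(t)+e^{-u/(2d)}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=(1-e^{-2\beta_0(1-\kappa)})/4$ and $s=\sigma/16$. A step of $Q$ changes $S$ by at most $2$. The mean increment is at least $[(n-S)-\lambda(n+S)]/(2d)$, which is at least $\sigma/2$ when $S\le\sigma n$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
\[
 Qe^{-sS}\le e^{-s\sigma/4}e^{-sS}+e^{-s(\sigma n-2)}.
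\]
Iteration and Markov's inequality give
\[
 Q^t(z,\{S\le\sqrt d\})\le e^{s\sqrt d}\bigl(e^{-sS(z)-s\sigma t/4}+Ce^{-s\sigma n}\bigr).
\]
This is $\mathcal O(e^{-c\sqrt d})$ if $z\in\mathcal A$ and $t\ge d^{3/4}$. The same bound holds for every $z$ at time $t_0=\lceil8n/\sigma\rceil$.

Run $\Pbar$ and $Q$ together until the first centre move. From $z\in\mathcal A$, this move occurs within $d^2$ steps with probability at most
\[
 \frac1{2d}\sum_{t<d^2}\E\min\{1,e^{-2\beta S(Z_t)}\}=\mathcal O(d^{-1/4}).
\]
Hence $\|\Pbar^t(z,\cdot)-Q^t(z,\cdot)\|_\tv=o(1)$ for $z\in\mathcal A$ and $t\le d^2$. The first bound in \eqref{eq:transfer} follows because $Z_{t_0}\in\mathcal A$ with probability $1-o(1)$. Outside $\mathcal A$, a centre move has probability $1/(2d)$ and lands in $\mathcal A$. So $\Pbar$ hits $\mathcal A$ within $u$ steps with probability at least $1-e^{-u/(2d)}$, and the strong Markov property gives the second bound.
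\end{proof}

\subsection{Asymptotics of the original spectral gap}

The upper bound on $\gap(P_\beta)$ in \cite{Choi} comes from the stationary frequency of centre flips. We show that this frequency determines the gap, because a flip is rarely undone soon afterwards.

\begin{prop}\label{prop:slow}
If $\beta\ge\beta_0$ and $\gap(Q)\ge c/d$, then \eqref{eq:slow} holds.
\end{prop}

\begin{proof}
Write $\gamma=\gap(P_\beta)$, $\gamma_0=1/(d\mathcal R_\beta)$ and $\phi(x)=x_0$. In stationarity, a step flips the centre with probability $\gamma_0/2$. Thus $\gamma\le\mathcal E_{P_\beta}(\phi)=\gamma_0$. The proof of \cite[Proposition 2.2]{Choi} shows that $\mathcal R_\beta\ge\cosh^n(\beta(1-\kappa))$ whenever $\kappa<1$, so $\gamma_0\le e^{-c\beta d}$.

A function $f$ orthogonal to $1$ and $\phi$ has mean zero on both halves, and therefore $\mathcal E_{P_\beta}(f)\ge\gap(Q)\|f\|_2^2$. By the min--max principle, the third largest eigenvalue of $P_\beta$ is at most $1-c/d$. Let $\psi$ be a unit eigenfunction for $1-\gamma$ with $\alpha:=\langle\phi,\psi\rangle\ge0$. Expanding $\mathcal E_{P_\beta}(\phi)$ in eigenfunctions gives $1-\alpha^2\le Cd\gamma_0$. Since the spectrum is nonnegative, for $L=d^2$ we have
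\begin{equation}\label{eq:auto}
 1-\langle\phi,P_\beta^L\phi\rangle\le1-\alpha^2(1-\gamma)^L\le Cd\gamma_0+L\gamma.
\end{equation}
The left side is at least twice the stationary probability of exactly one centre flip in $L$ steps.

Given a flip at a specified step, the relative spins just before it have the symmetric law $\nu(z)\propto e^{\beta[V(z)-|S(z)|]}$. Let $\nu_k$ be the mass of the configurations with $k$ positive spins. If $2k-n\ge2$, reversing a positive spin multiplies the weight by at least $1/\lambda$. Counting pairs gives $k\nu_k\le\lambda(n-k+1)\nu_{k-1}$, so $\nu_k\le\lambda\nu_{k-1}$. Hence $\nu(|S|>\sqrt d)=o(1)$, and with probability $1-o(1)$ the states on both sides of the flip lie in $\mathcal A$.

Apply Lemma \ref{lem:centre} forwards in time and, by reversibility, backwards. The probability of exactly one flip is then $(1-o(1))L\gamma_0/2$. Now \eqref{eq:auto} gives $\gamma\ge(1-o(1))\gamma_0$, which proves the first assertion.

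Since $\min\pi_\beta\ge2^{-d}e^{-3\beta d}$, the spectral expansion gives
\[
 \frac{P_\beta^t(x,y)}{\pi_\beta(y)}=1+(1-\gamma)^t\psi(x)\psi(y)+o(1),
\]
uniformly in $x,y$ and $t\ge t_1:=\lceil(1+\beta)d^3\rceil$. Here $\gamma t_1=o(1)$ and $\alpha=1-o(1)$. The bound $|P_\beta^{t_1}\phi|\le1$ therefore yields $\|\psi\|_\infty\le1+o(1)$. Also $\alpha\le\|\psi\|_1\le1\le\|\psi\|_\infty$. Thus $\Delta_{P_\beta}(t)=\frac12(1-\gamma)^t+o(1)$ for $t\ge t_1$, which proves the second assertion.
\end{proof}

\subsection{Spectral gap and entropy bounds for the restriction chain}

Put $\theta=\kappa/\kappa_*$. The threshold enters through the inequality
\begin{equation}\label{eq:astar}
 \tanh v+v\sech^2v\le a_*\qquad(v\in\mathbb R).
\end{equation}
Indeed, the left side is negative for $v<0$, has derivative $2(1-v\tanh v)\sech^2v$, and equals $a_*$ at $v=a_*$.

We bound correlations using Weitz's recursion \cite{Weitz}, following the spectral independence method \cite{ALO,CLV}. As in the control-function approach of \cite{CJMYZ}, the total influence of a site is bounded in terms of its marginal.

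\begin{lemma}\label{lem:influence}
Let $g>0$ and $\mu(z)\propto\exp(\sum_iy_iz_i+\sum_{i<j}J_{ij}z_iz_j)$, where $J$ is symmetric with zero diagonal. Suppose that $e_i:=y_i-g-a_*\sum_j|J_{ij}|\ge0$ for every $i$. Put
\[
 u_r=\artanh\mu(z_r),\qquad I_r=\sum_j\frac{|\Cov_\mu(z_r,z_j)|}{\Var_\mu(z_r)}.
\]
Then $gI_r\le u_r-e_r$ for every site $r$.
\end{lemma}

\begin{proof}
For $a\ge0$, define
\[
 F_a(u)=\frac12\log\frac{\cosh(u+a)}{\cosh(u-a)}=\frac12\int_{u-a}^{u+a}\tanh v\,dv.
\]
On the range of integration we have $u-a_*a\le v$. Hence \eqref{eq:astar} gives
\begin{equation}\label{eq:edge}
 F_a(u)+(u-a_*a)F_a'(u)\le\frac12\int_{u-a}^{u+a}(\tanh v+v\sech^2v)\,dv\le a_*a.
\end{equation}

Note that $I_r=\sum_j|\partial u_r/\partial y_j|$. We use induction on the number of sites, the case of one site being an equality. For $w\ne r$, consider the model with $r$ deleted and with fields $y_k+J_{rk}$ for $k<w$, $y_w$ at $w$, and $y_k-J_{rk}$ for $k>w$. Let $\tilde u_w$ and $\tilde I_w$ refer to site $w$ in this model. Since $a_*>1$, the model satisfies the hypothesis, and its value of $e_w$ is at least $a_*|J_{rw}|$. By induction,
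\[
 0<g\tilde I_w\le\tilde u_w-a_*|J_{rw}|.
\]
In the ratio $\mu(z_r=+1)/\mu(z_r=-1)$, change the value of $z_r$ seen by the other sites one site at a time. The ratio telescopes, and
\[
 u_r=y_r+\sum_{w\ne r}\sgn(J_{rw})F_{|J_{rw}|}(\tilde u_w).
\]
Differentiating in the fields and applying \eqref{eq:edge}, we get
\[
 gI_r\le g+\sum_{w\ne r}F'_{|J_{rw}|}(\tilde u_w)\,g\tilde I_w
 \le g+\sum_{w\ne r}\bigl(a_*|J_{rw}|-F_{|J_{rw}|}(\tilde u_w)\bigr)\le u_r-e_r.
\]
The last step uses $F_{|J_{rw}|}(\tilde u_w)\ge0$.
\end{proof}

For $\kappa<\kappa_*$ and $\beta>0$, the law $\pbar$ satisfies the hypothesis with $g=\beta(1-\theta)$. Because $a_*>1$, the hypothesis is preserved when some spins are fixed. The next proof uses the field localisation of \cite{CFYZ,ChenEldan}, with the integral truncated at criticality as in \cite{CCYZ}.

\begin{prop}\label{prop:gap}
Let $\beta\ge0$. If $\kappa<\kappa_*$, then $\gap(Q)\ge c/d$. If $\kappa=\kappa_*$, then $\gap(Q)\ge c(3d)^{-1-4\beta}$.
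\end{prop}

\begin{proof}
Draw $Z\sim\pbar$, and reveal each site with $Z_i=-1$ at an independent exponential time of rate one. Let $\mu_t$ be the conditional law of $Z$ at time $t$. It is obtained from $\pbar$ by fixing the revealed spins and raising the other fields by $t/2$. Lemma \ref{lem:influence} applies with $g=\beta(1-\theta)+t/2$, and $u_r\le2\beta+t/2$. Every term of $I_r$ is at most one. So the correlation matrix of the unrevealed spins has largest eigenvalue at most
\[
 I(t)=\min\Bigl\{n,\frac{4\beta+t}{2\beta(1-\theta)+t}\Bigr\}.
\]
An unrevealed site $i$ is revealed at rate $\mu_t(\eta_i)$, and the martingale $\mu_t(f)$ then jumps by $\Cov_{\mu_t}(f,\eta_i)/\mu_t(\eta_i)$. As $\mu_t(\eta_i)\ge\Var_{\mu_t}(\eta_i)$,
\[
 -\frac{d}{dt}\E\Var_{\mu_t}(f)=\E\sum_{i\text{ unrevealed}}\frac{\Cov_{\mu_t}(f,\eta_i)^2}{\mu_t(\eta_i)}\le I(t)\,\E\Var_{\mu_t}(f).
\]

Freeze the revealed sites and multiply each $\lambda_j$ by $e^{-3}$. The resulting chain is $\mu_3$-reversible. By \eqref{eq:Lambda} we have $\Lambda<4$, so the proof of Lemma \ref{lem:subcritical} shows that its gap is at least $1/(4d)$. Hence
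\[
 \Var_{\mu_3}(f)\le2\sum_j\mu_3\bigl[\eta_j(f(z^{(j)})-f(z))^2\bigr].
\]
Since $\E\mu_3=\pbar$, formula \eqref{eq:form} gives $\E\Var_{\mu_3}(f)\le4d\,\mathcal E_Q(f)$. Therefore
\[
 \gap(Q)\ge\frac1{4d}\exp\Bigl(-\int_0^3I(t)\,dt\Bigr).
\]
The integral is at most $6/(1-\theta)$ if $\theta<1$, and at most $4+4\beta\log(3n)$ if $\theta=1$.
\end{proof}

We use the following case of \cite[Theorem 1.1]{GuoPan}. Let $\mu$ be an Ising measure. Suppose that, whenever any set of spins is fixed, all remaining one-site probabilities are at least $b>0$ and the correlation matrix of the remaining spins has largest eigenvalue at most $L$. Then
\begin{equation}\label{eq:AT}
 \Ent_\mu f\le C(b,L)\sum_j\mu[\Ent_jf]\qquad(f\ge0).
\end{equation}
Here $\Ent_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$, and $\Ent_j$ is the entropy conditional on all spins other than $j$.

\begin{prop}\label{prop:entropy}
If $\kappa<\kappa_*$ and $\beta\le\beta_1$, then $\tmix(T,\varepsilon)\le Cd\log(d/\varepsilon)$ for $T\in\{Q,\Pbar\}$ and $0<\varepsilon<1$.
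\end{prop}

\begin{proof}
Inequality \eqref{eq:AT} holds for $\pbar$ with $b=(1+e^{4\beta_1})^{-1}$ and $L=2/(1-\theta)$. This follows from Lemma \ref{lem:influence}, or from independence if $\beta=0$. The kernel $T$ is the average of $d$ reversible kernels, $n$ of which are the lazy leaf updates $T_j$. Given the other spins, $T_j$ resamples $z_j$ from its conditional law with probability $(1+e^{-2\beta h_j})/2\ge1/2$, and otherwise holds. Convexity gives $\Ent_{\pbar}T_jf\le\Ent_{\pbar}f-\frac12\pbar[\Ent_jf]$, and hence
\[
 \Ent_{\pbar}Tf\le(1-c/d)\Ent_{\pbar}f.
\]
The initial relative entropy is at most $Cd$, so Pinsker's inequality finishes the proof.
\end{proof}

\subsection{A bound on the mixing window}

Pedrotti and Salez \cite{PSlocal} showed that variance contraction relative to the evolving law of a chain controls its mixing window. We derive such a contraction from a bound on the update support at a single time. The argument adapts the revealment method for Boolean functions \cite{OS,SchrammSteif} to the coins $\omega$.

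\begin{prop}\label{prop:window}
Suppose that an integer $m\ge1$ satisfies
\begin{equation}\label{eq:criterion}
 8e^\Lambda(m+1)\,\delta(md)\le1.
\end{equation}
Then, for $0<\varepsilon<1/2$,
\[
 \tmix(Q,\varepsilon)-\tmix(Q,1-\varepsilon)\le md\,\bigl\lceil\tfrac32\log_2(1/\varepsilon)\bigr\rceil.
\]
\end{prop}

\begin{proof}
Put $N=md$ and $\delta'=e^\Lambda\delta(N)$. We first prove that
\begin{equation}\label{eq:contract}
 \Var_\mu(Q^Nf)\le\tfrac14\Var_{\mu Q^N}(f)
\end{equation}
for every $f$ and every law $\mu=Q^u(z,\cdot)$.

Start the chain at $z$, and let $\mathcal F_s$ be generated by the first $s$ proposals and coins. Consider the martingale $f_s=Q^{u+N-s}f(Z_s)$, and let $v(s)=\Var f_s$. For a function of the proposals and coins, let $\nabla_s$ denote its value at $\omega_s=1$ minus its value at $\omega_s=0$. Given $\mathcal F_{s-1}$ and $U_s$, at least one value of $\omega_s$ leaves the state unchanged. Centring $f_s$ at $Q^{u+N-s}f(Z_{s-1})$ instead of at its conditional mean therefore gives
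\begin{equation}\label{eq:increment}
 v(s)-v(s-1)\le\tfrac12\E(\nabla_sf_s)^2.
\end{equation}

Fix a block of steps $(k,k']\subset(0,u]$ of length at most $d$. Let $\mathcal G$ be generated by all proposals and by the coins outside the block. For $s$ in the block, put
\[
 g_s=\E[\nabla_sf_{k'+N}\mid\mathcal G,\omega_{k+1},\ldots,\omega_{s-1}].
\]
Then $\nabla_sf_s=\E[g_s\mid\mathcal F_{s-1},U_s]$. Given $\mathcal G$, exposing the coins of the block in order produces a martingale for $f_{k'+N}$ with increments $(\omega_s-\frac12)g_s$. Since $\mathcal F_k\subset\mathcal G$,
\begin{equation}\label{eq:coins}
 \frac14\sum_{s=k+1}^{k'}\E g_s^2=\E\Var(f_{k'+N}\mid\mathcal G)\le v(k'+N)-v(k).
\end{equation}

Next we show that $g_s$ usually vanishes. Grow a set from the leaf, if any, chosen at step $s$. At each step in $(s,k']$, add the chosen leaf if its set $B$ meets the current set. This construction ignores the coins, and the final set contains every disagreement at time $k'$ that a change of $\omega_s$ can cause. Given $\mathcal F_{s-1}$ and $U_s$, its expected size is at most $(1+\Lambda/d)^d\le e^\Lambda$.

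Let $E_s\in\mathcal G$ be the event that this set meets the update support of the steps $(k',k'+N]$. That support is independent of the first $k'$ steps, so $\Prob(E_s\mid\mathcal F_{s-1},U_s)\le\delta'$. Outside $E_s$ the state $Z_{k'+N}$ does not depend on $\omega_s$, so $g_s=\ind_{E_s}g_s$. Conditional Cauchy--Schwarz gives $\E(\nabla_sf_s)^2\le\delta'\E g_s^2$. Combining this with \eqref{eq:increment} and \eqref{eq:coins},
\[
 v(k')-v(k)\le2\delta'\,[v(k'+N)-v(k)].
\]
Sum over the blocks ending at $u,u-d,u-2d,\ldots$ that partition $(0,u]$. Each step belongs to at most $m+1$ of the intervals $(k,k'+N]$, and $v(0)=0$. Thus $v(u)\le2\delta'(m+1)v(u+N)$, and \eqref{eq:contract} follows from \eqref{eq:criterion}. Letting $u\to\infty$ proves \eqref{eq:contract} for $\mu=\pbar$ too.

Now take $u=\tmix(Q,1-\varepsilon)$, and let $\nu$ be the probability measure proportional to $\min\{Q^u(z,\cdot),\pbar\}$. Then $\nu\le\mu/\varepsilon$ for both $\mu=Q^u(z,\cdot)$ and $\mu=\pbar$. For $0\le f\le1$, Cauchy--Schwarz and $r$ applications of \eqref{eq:contract} give
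\[
 |\nu(Q^{rN}f)-\mu(Q^{rN}f)|\le\varepsilon^{-1/2}\Var_\mu(Q^{rN}f)^{1/2}\le\varepsilon^{-1/2}2^{-r-1}.
\]
Adding the two bounds shows that $\Delta_Q(u+rN)\le\varepsilon^{-1/2}2^{-r}$, which proves the proposition.
\end{proof}

\subsection{The update support up to the threshold}

Lemma \ref{lem:subcritical} gives \eqref{eq:criterion} only when $\Lambda<1$. To reach $\kappa_*$, we use the fact that many attempts have the same outcome from every starting state. We track these attempts with a bounding chain in the sense of \cite{Huber}.

\begin{prop}\label{prop:support}
Let $\kappa<\kappa_*$, $\beta\le\beta_1$ and $\max_{i,j}|K_{ij}|\le\xi\le1$. Then, for all integers $m\ge1$,
\[
 \delta(md)\le Ce^{-cm}+Ce^{Cm}\sqrt\xi.
\]
\end{prop}

\begin{proof}
Apply the random maps at the times of a Poisson process of rate $2d$. Leaf $j$ then has resets at rate one and attempts at rate $\lambda_j$.

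\emph{Step 1: the bounding chain.} Define $Y=(Y^-,Y^+)$, starting from $Y^-\equiv-1$ and $Y^+\equiv+1$. In an attempt at $j$, say that the test at $k$ \emph{can pass} if at least one of $K_{jk}Y_k^-$ and $K_{jk}Y_k^+$ is negative, and \emph{must pass} if both are. The attempt sets $Y_j^-=-1$ if all its tests can pass, and sets $Y_j^+=-1$ if all must pass. A reset sets both values to $+1$. Every trajectory then stays between $Y^-$ and $Y^+$.

For $y=(y^-,y^+)\in[-1,1]^{2n}$, put
\[
 h_j^\pm(y)=1+\sum_{k:K_{jk}>0}K_{jk}y_k^\pm+\sum_{k:K_{jk}<0}K_{jk}y_k^\mp,\qquad
 c_j^\pm(y)=e^{-2\beta h_j^\pm(y)}\le1.
\]
As in \eqref{eq:pass}, $Y_j^\pm$ is set to $-1$ at rate $c_j^\pm(Y)$.

Fix a leaf $i$, and define a set $D(t)$ with $D(0)=\{i\}$. Remove $j$ at a reset of $j$, and at an attempt at $j$ whose tests all must pass. Add $j$ at an attempt at $j$ if $B$ meets $D$, all tests can pass, and $Y_j^+=+1$. By induction over the updates, $D\subset\{k:Y_k^-<Y_k^+\}$, so the two rules never conflict. Also, for every $z$, the trajectories from $z$ and $z^{(i)}$ agree outside $D$. Indeed, a new disagreement at $j$ requires both spins at $j$ to be $+1$ and the attempt to succeed in exactly one trajectory. Hence $i$ lies in the update support only if $D(t)\ne\emptyset$.

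A site $k$ leaves $D$ at rate $1+c_k^+(Y)$. Tests at sites of $D$ can always pass, so $j$ enters $D$ at rate at most $\frac12(1+Y_j^+)c_j^-(Y)\sum_{k\in D}b_{jk}$. For positive weights $w_k$, to be chosen below, the function $W(t)=\E\sum_{k\in D(t)}w_k$ therefore satisfies
\begin{equation}\label{eq:drift}
\begin{aligned}
 W'(t)&\le\E\sum_{k\in D(t)}\Gamma_k(Y(t)),\\
 \Gamma_k(y)&:=-(1+c_k^+(y))w_k+\sum_jb_{jk}\frac{1+y_j^+}2c_j^-(y)w_j.
\end{aligned}
\end{equation}

\emph{Step 2: the mean-field flow.} Let $y(t)\in[-1,1]^{2n}$ solve
\begin{equation}\label{eq:ode}
 \dot y_j^\pm=(1-y_j^\pm)-(1+y_j^\pm)c_j^\pm(y)
 =(1+c_j^\pm(y))\bigl(\tanh(\beta h_j^\pm(y))-y_j^\pm\bigr),
\end{equation}
with $y(0)=Y(0)$. The same vector field, evaluated at $Y$, is the drift of $Y$. We show that $y(t)$ converges at a rate depending only on $\kappa$.

By \eqref{eq:astar} and $\theta<1$,
\begin{equation}\label{eq:theta}
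 \kappa v\sech^2v\le\theta-\kappa\tanh v\le\theta(1-\kappa\tanh v)\qquad(v\ge0).
\end{equation}
In other words, $\log(1-\kappa\tanh v)$ is a $\theta$-Lipschitz function of $\log v$.

Let $[l_j(t),r_j(t)]$ be the smallest closed interval containing $y_j^-(t')$ and $y_j^+(t')$ for all $t'\ge t$. From $\dot y_j^\pm\ge-2y_j^\pm$ we get $y_j^-+y_j^+\ge0$, so $|l_j|\le r_j$. Put
\[
 \Omega(t)=\max_j\log\frac{1-\kappa l_j(t)}{1-\kappa r_j(t)}.
\]
Let $[p_j,q_j]$ be the range of the affine function $h_j$ on the box $\prod_k[l_k(t),r_k(t)]$. By \eqref{eq:kappa},
\[
 p_j\ge\frac1\kappa\sum_k|K_{jk}|(1-\kappa r_k),\qquad
 q_j-p_j=\sum_k|K_{jk}|(r_k-l_k)\le(e^{\Omega(t)}-1)p_j.
\]
Thus $\log(q_j/p_j)\le\Omega(t)$. After time $t$, both $h_j^\pm(y)$ stay in $[p_j,q_j]$. By \eqref{eq:ode}, $y_j^\pm(t+s)$ is within $2e^{-s}$ of $[\tanh(\beta p_j),\tanh(\beta q_j)]$. The Lipschitz bound now gives
\[
 \Omega(t+s)\le\theta\,\Omega(t)+Ce^{-s}.
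\]
Since $\Omega$ is nonincreasing and $\Omega(0)\le C$, it tends to zero at a rate depending only on $\kappa$. Hence $y(t)$ converges in the supremum norm, at such a rate, to a point $(\zeta,\zeta)$ with $\zeta_j=\tanh(\beta h_j(\zeta))\ge0$.

Write $h_j=h_j(\zeta)$ and choose
\[
 w_j=\frac{h_j}{1+e^{-2\beta h_j}}=\frac{1+\zeta_j}2\,h_j\in\Bigl[\frac{1-\kappa}2,2\Bigr].
\]
Using $b_{jk}\le4\beta|K_{jk}|$, then \eqref{eq:theta}, and then \eqref{eq:kappa}, we find
\begin{align*}
 \Gamma_k(\zeta,\zeta)&\le-h_k+\sum_j|K_{jk}|\,\beta h_j\sech^2(\beta h_j)\\
 &\le-h_k+\frac\theta\kappa\sum_j|K_{jk}|(1-\kappa\zeta_j)\le-(1-\theta)h_k\le-(1-\theta)w_k.
\end{align*}
Each $\Gamma_k$ is bounded by $C$ and is $C$-Lipschitz in the supremum norm. So there is $T_0=T_0(\kappa)$ such that
\begin{equation}\label{eq:stable}
 \Gamma_k(y(t))\le Cw_k\quad(t\ge0),\qquad
 \Gamma_k(y(t))\le-\tfrac12(1-\theta)w_k\quad(t\ge T_0).
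\end{equation}

\emph{Step 3: fluctuations seen from $D$.} The event $k\in D(t)$ may be very unlikely, so we need to control $Y-y$ on that event. Let
\[
 \mathcal V=\{v\in\mathbb R^{2n}:\|v\|_1\le1,\ \|v\|_\infty\le\xi\},\qquad X_v=\langle v,Y(t)-y(t)\rangle.
\]
At each time $t$, define
\[
 \|X\|_{(k)}^2=\E[\ind_{\{k\in D(t)\}}X^2],\qquad
 R_k=\sup_{v\in\mathcal V}\|X_v\|_{(k)}^2,\qquad \chi_k=\Prob(k\in D(t)).
\]
By \eqref{eq:Lambda}, $\sum_k\chi_k\le e^{\Lambda t}$.

Each difference $h_j^\pm(Y)-h_j^\pm(y)$ equals $X_v$ for some $v\in\mathcal V$. Hence $\|c_j^\pm(Y)-c_j^\pm(y)\|_{(k)}\le2\beta\sqrt{R_k}$. For any choice of superscripts,
\[
 (1+Y_j)c_j(Y)-(1+y_j)c_j(y)=c_j(y)(Y_j-y_j)+(1+Y_j)(c_j(Y)-c_j(y)).
\]
Sum this identity against coefficients $v\in\mathcal V$. The first terms give $X_{v'}$ for a deterministic $v'\in\mathcal V$. The second terms have seminorm at most $4\beta\sqrt{R_k}$ by the triangle inequality. Since $b_{jk}w_j\le8\beta_1|K_{jk}|$, this bound applies to the sum in $\Gamma_k$ as well as to the drift of $X_v$. We obtain
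\begin{equation}\label{eq:semi}
 \|\Gamma_k(Y)-\Gamma_k(y)\|_{(k)}\le C\sqrt{R_k},\qquad
 \|\text{drift of }X_v\|_{(k)}\le C\sqrt{R_k}.
\end{equation}

Updates at $j$ occur at rate at most $2$ and change $X_v$ by at most $2(|v_j^-|+|v_j^+|)\le4\xi$. The squared jumps of $X_v$ thus accumulate at rate at most $16\xi$. The site $k$ enters $D$ at rate at most $\sum_{l\in D}b_{kl}$, and its removal can only decrease $\ind_{\{k\in D\}}X_v^2$. Together with \eqref{eq:semi}, these facts give
\[
 \frac d{dt}\|X_v\|_{(k)}^2\le C(R_k+\xi\chi_k)+C\sum_lb_{kl}(R_l+\xi\chi_l).
\]
Integrate from time zero, where $X_v=0$. Then take the supremum over $v$ and sum over $k$. Gronwall's inequality yields $\sum_kR_k(t)\le Ce^{Ct}\xi$.

\emph{Step 4: conclusion.} By \eqref{eq:drift}, \eqref{eq:semi} and Cauchy--Schwarz,
\[
 W'(t)\le\sum_k\chi_k\Gamma_k(y(t))+C\sum_k\sqrt{\chi_kR_k}
 \le\sum_k\chi_k\Gamma_k(y(t))+Ce^{Ct}\sqrt\xi.
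\]
With \eqref{eq:stable}, this gives
\[
 \Prob(D(t)\ne\emptyset)\le CW(t)\le Ce^{-ct}+Ce^{Ct}\sqrt\xi.
\]
The number of maps applied by time $m/4$ is independent of the maps, and is at most $md$ with probability at least $1/2$. Since supports shrink as steps are appended, $i$ lies in the support of $md$ steps with probability at most $2\Prob(D(m/4)\ne\emptyset)$. The proposition follows.
\end{proof}

\subsection{Lower bounds on the mixing times}

The first bound uses positivity of stationary autocorrelations, in the spirit of Hayes and Sinclair \cite{HayesSinclair}.

\begin{prop}\label{prop:lower}
If $\kappa<\kappa_*$, there is $c>0$ such that $\Delta_Q(\lfloor cd\log d\rfloor)=1-o(1)$, uniformly in $\beta\ge0$.
\end{prop}

\begin{proof}
Let $t=\lfloor cd\log d\rfloor$ with $c\le1/4$. Put $\rho_i=\pbar(\eta_i)\le1/2$ and $\rho=\sum_i\rho_i$.

Suppose first that $\rho\le\sqrt n$, and start from $z\equiv-1$. The number of leaves not reset by time $t$ has mean $n(1-\frac1{2d})^t$, which is at least of order $n^{7/8}$. Its variance is at most its mean. So $\sum_i\eta_i\ge n^{3/4}$ with probability $1-o(1)$, while this event has $\pbar$-probability at most $n^{-1/4}$.

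Suppose now that $\rho>\sqrt n$. For each $z$, let $O_z=\{i:z_i=-1\}$ and $f_z=\sum_{i\in O_z}(\eta_i-\rho_i)$. We have $\mathcal E_Q(\eta_i)=\rho_i/(2d)\le\Var_{\pbar}(\eta_i)/d$, and $Q$ has nonnegative spectrum. Jensen's inequality therefore gives
\[
 \sum_z\pbar(z)\,Q^tf_z(z)=\sum_i\langle\eta_i-\rho_i,Q^t(\eta_i-\rho_i)\rangle\ge\frac\rho2(1-1/d)^t.
\]
The $\pbar$-mean of $|O_z|+\rho$ is $2\rho$. Hence some $z$, necessarily with $O_z\ne\emptyset$, satisfies
\begin{equation}\label{eq:signal}
 Q^tf_z(z)\ge\tfrac14(1-1/d)^t(|O_z|+\rho)\ge\tfrac12(1-1/d)^tn^{1/4}|O_z|^{1/2}.
\end{equation}
Under $\pbar$, the function $f_z$ has mean zero, and its variance is at most $C|O_z|$ by Proposition \ref{prop:gap}.

To bound its variance at time $t$, write $L_i(g)=\max_w|g(w^{(i)})-g(w)|$. The random maps give $L_i(Qg)\le L_i(g)+\frac\lambda{2d}\sum_jb_{ij}L_j(g)$. By \eqref{eq:Lambda} and symmetry, $\|L(Qg)\|_2\le(1+\frac\Lambda{2d})\|L(g)\|_2$. A given leaf flips with probability at most $1/(2d)$ per step, so summing martingale increments yields
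\[
 \Var_{Q^t(z,\cdot)}(f_z)\le\frac1{2d}\sum_{s<t}\|L(Q^sf_z)\|_2^2\le\frac t{2d}e^{\Lambda t/d}|O_z|.
\]
For small $c$, the ratio of \eqref{eq:signal} to each of the two standard deviations tends to infinity. Chebyshev's inequality completes the proof.
\end{proof}

The obstruction above $\kappa_*$ is the classical two-sublattice instability of the mean-field antiferromagnet; see \cite{KincaidCohen}.

\begin{prop}\label{prop:super}
Let $\kappa_*<\kappa<1$ and $\beta=a_*/(1-\kappa\kappa_*)$. Take two disjoint groups of $\ell=\lfloor n/2\rfloor$ leaves. Set $K_{ij}=-\kappa/\ell$ between the groups and $K_{ij}=0$ otherwise. Then $\gap(\Pbar)\le e^{-cd}$ for large $d$.
\end{prop}

\begin{proof}
Let $p,q$ be the average spins of the two groups. By Stirling's formula, the total weight of a possible pair $(p,q)$ is $\exp\{\ell\Psi(p,q)+\mathcal O(\log d)\}$, where
\[
 \Psi(p,q)=\mathsf H(p)+\mathsf H(q)+\beta(p+q)-\beta\kappa pq
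\]
and $\mathsf H(p)$ is the entropy of a spin with mean $p$. Since $\mathsf H'=-\artanh$, every maximiser is interior and satisfies
\[
 p=\tanh(\beta(1-\kappa q))>0,\qquad q=\tanh(\beta(1-\kappa p))>0.
\]
By the choice of $\beta$, the only solution with $p=q$ is $p=q=\kappa_*$. At that point the second derivative of $\Psi$ in the direction $(1,-1)$ is
\[
 2\beta\kappa-\frac2{1-\kappa_*^2}=\frac{2(\kappa-\kappa_*)}{\kappa_*(1-\kappa\kappa_*)(1-\kappa_*^2)}>0.
\]
So no maximiser has $p=q$ or $p+q\le0$. By compactness, for some $\epsilon>0$ the set
\[
 \mathcal B=\{|p-q|\le\epsilon\}\cup\{p+q\le\epsilon\}
\]
has $\pbar(\mathcal B)\le e^{-cd}$ for large $d$.

The function $f=\sgn(p-q)$ has mean zero and variance $1-o(1)$. For large $d$, a leaf move that changes $f$ has an endpoint in $\mathcal B$, and so does every centre move. Thus $\mathcal E_{\Pbar}(f)\le4\pbar(\mathcal B)$, which proves the claim.
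\end{proof}

\subsection{From the restriction chain to the averaged kernels}

It remains to compare $\Abar$ with $\Pbar$. By convexity,
\begin{equation}\label{eq:binup}
 \Delta_{\Abar}(t)\le\E\,\Delta_{\Pbar}(\Bin(t,1/2)).
\end{equation}
For the other direction, note that $2\Pbar-I$ is a Markov kernel. The kernels $\Pbar^t$ and $\Abar^{2t}$ apply it $\Bin(t,1/2)$ and $\Bin(2t,1/4)$ times, respectively. Fix $\epsilon>0$. By the local limit theorem, for large $t$ the second binomial mass function is at most $C_\epsilon\ge1$ times the first on $\{k:|k-t/2|\le\sqrt{t/\epsilon}\}$. By Chebyshev's inequality, it has mass at most $\epsilon$ elsewhere. Since $1-\|\mu-\pbar\|_\tv=\sum_z\min\{\mu(z),\pbar(z)\}$, it follows that for large $t$
\begin{equation}\label{eq:binlow}
 1-\Delta_{\Abar}(2t)\le C_\epsilon\,(1-\Delta_{\Pbar}(t))+\epsilon.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
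Part 1 follows from Propositions \ref{prop:slow} and \ref{prop:gap}.

For part 2, the gap bound follows from Proposition \ref{prop:gap}, \eqref{eq:form} and Lemma \ref{lem:avg}. We claim that
\begin{equation}\label{eq:upper}
 \max\{\tmix(Q,1/16),\tmix(\Pbar,1/16)\}\le Cd\log d.
\end{equation}
For $\beta\le\beta_1$ this is Proposition \ref{prop:entropy}. For $\beta\ge\beta_1$, Lemma \ref{lem:subcritical} gives $\Delta_Q(t)\le ne^{-t/(4d)}$. Lemma \ref{lem:centre}, applied with $\beta_1$ in place of $\beta_0$, then gives \eqref{eq:upper} for large $d$. For the finitely many remaining $d$, it suffices to note that $\Pbar^n$ moves any state to $z\equiv+1$ with probability at least $(2d)^{-n}$.

Now \eqref{eq:upper}, \eqref{eq:binup} and Lemma \ref{lem:avg} give the upper bound in part 2. For large $d$, the lower bound follows from Proposition \ref{prop:lower}, \eqref{eq:transfer}, \eqref{eq:binlow} and Lemma \ref{lem:avg}. For bounded $d$ it follows from $\tmix(T,1/4)\ge1$.

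For part 3, we check \eqref{eq:criterion} with $m$ bounded in terms of $\kappa$. If $\kappa<e/(e+2)$, then \eqref{eq:Lambda} keeps $\Lambda$ below a constant smaller than one, and Lemma \ref{lem:subcritical} suffices. The same lemma applies if $\beta\ge\beta_1$. In the remaining case, use Proposition \ref{prop:support}, choosing first $m$ large and then $\xi(\kappa)$ small. Proposition \ref{prop:window} gives
\[
 \tmix(Q,\varepsilon)=t_*+\mathcal O_\varepsilon(d)\quad(0<\varepsilon<1),\qquad t_*:=\tmix(Q,1/2).
\]
By \eqref{eq:upper} and Proposition \ref{prop:lower}, $t_*=\Theta(d\log d)$. In particular $t_*=o(d^2)$, so \eqref{eq:transfer} gives the same estimate for $\Pbar$. The binomial variable in \eqref{eq:binup} fluctuates on the scale $\sqrt{t_*}=o(d)$. Hence \eqref{eq:binup} and \eqref{eq:binlow} give $\tmix(\Abar,\varepsilon)=2t_*+\mathcal O_\varepsilon(d)$. Lemma \ref{lem:avg} now yields \eqref{eq:cutoff}.

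For part 4, recall from \cite[Chapter 12]{LP} that, as $T$ has nonnegative spectrum,
\[
 \Bigl(\frac1{\gap(T)}-1\Bigr)\log2\le\tmix(T,1/4)\le\Bigl\lceil\frac1{\gap(T)}\log\frac4{\min\pi_\beta}\Bigr\rceil.
\]
Let $\kappa=\kappa_*$. For $\beta\le\beta_1$, the upper bound is at most $d^C$ by Proposition \ref{prop:gap} and Lemma \ref{lem:avg}. For $\beta\ge\beta_1$, the proof of \eqref{eq:upper} used only $\kappa<1$, so the mixing time is $\mathcal O(d\log d)$. For $\kappa>\kappa_*$, the lower bound is exponential in $d$ by Proposition \ref{prop:super} and Lemma \ref{lem:avg}.
\end{proof}

\begingroup
\small
\raggedright
\endgroup
\end{document}
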